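# Where the Leak Goes: Following the Membership Signal Through Reflow

Claude

*Autonomous unpublished manuscript*

## Abstract

Reflow retrains a Rectified Flow on its own noise–sample pairs, and it has been suggested as a defence against membership inference. We ask where the teacher's membership signal goes, and find that an exactly fitted student carries it to the data end of the interpolation path.

For a linear teacher and arbitrary data, the student's train–test gap at that endpoint equals a weighted area under the teacher's whole curve. For Gaussian data in dimension $d$, with any covariance and any $n\ge d+2$ samples, the normalized endpoint gap is exactly $(d+1)/(4n-3d-3)$. We prove that this exceeds the teacher's gap everywhere on the path, so reflow raises the peak. The increase can be a factor of order $d$.

For a class of nonlinear teachers on Gaussian data, including polynomial least squares of every degree, we derive both curves to first order in $1/n$. In the isotropic case an explicit integral transform turns the teacher's bell into an increasing curve. Reflow then divides the signal at mid-path by the mean degree of the fitted statistics, while the maximum moves to the one point that reconstruction error cannot measure.

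## 1. Introduction

A released generative model is often a copy, trained on the outputs of another model. For Rectified Flows the standard copying step is *reflow* (Liu et al., 2023). A teacher turns noise into samples, and a student is fitted to the straight segments joining each noise vector to its sample. The student is never given the training set, so one may hope that it reveals less about it.

Sesmat, Meseguer-Brocal and Peeters (2026) measure such leakage by the **membership signal**, the gap between held-out and training loss along the path $X_\lambda=(1-\lambda)X_0+\lambda X_1$. For their teachers this gap forms a bell over $\lambda$. In a preliminary experiment, one reflow step lowered the top of the normalized bell from 0.09 to 0.01, and they conjecture that reflow attenuates the signal. Their theory needs independent endpoints and does not reach the student.

Yet a perfectly fitted straight student has the same generator as its teacher. We therefore ask: **where does the signal go?** Table 1 previews the answer. The signal falls where the bell used to be and collects at $\lambda=1$.

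| | Teacher | Exact student |
|---|---|---|
| Curve | $k\,q^{k-1}(1-q)$ | $\frac12\lambda^{k-1}$ |
| At $\lambda=\frac12$ | $k\,2^{-k}$ | $2^{-k}$ |
| At $\lambda=1$ | $0$ | $\frac12$ |
| Maximum | $(1-\frac1k)^{k-1}\le\frac12$ | $\frac12$ |

*Table 1. Normalized gap due to one fitted statistic of degree $k\ge2$, in units of $1/(nd)$ as $n\to\infty$, for standard Gaussian data. Here $q=\lambda^2/(\lambda^2+(1-\lambda)^2)$.*

**Paper organization and contributions.** Section 2 discusses earlier work and Section 3 fixes notation. Section 4 treats linear teachers at finite sample size, first for arbitrary data and then for Gaussian data. It then derives the transfer law for nonlinear teachers and shows that the endpoint also leaks for memorizing teachers. Section 5 describes an attack that uses one forward pass. Section 6 compares the theory with the reported experiment. We run no experiments of our own.

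## 2. Related Work

**Rectified Flows and reflow.** The training objective is due to Liu et al. (2023) and Lipman et al. (2023). One reflow step is known to straighten Gaussian flows, and Pham et al. (2026) give sharp conditions for straightness beyond that case. Mena et al. (2025) study estimation of the flow map. Lee et al. (2024) point out that a student must predict the noise from the data at the end of the path, which is our Equation (1). These works do not study the student's gap on the teacher's training set.

**Membership signals along the path.** Sesmat et al. (2026) locate the teacher's peak for coordinatewise least squares on isotropic Gaussian data. Rao and Moyer (2026) independently report a mid-path peak, and Joseph and Hoshen (2026) exploit the shape of the loss curve. Merger and Goldt (2025) give the teacher's gap for linear models with general covariance. George et al. (2025) and Latourelle-Vigeant et al. (2026) analyze random-feature and kernel models. All of these concern independent coupling. We know of no earlier formula for the curve after reflow, or theorem comparing the two curves.

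**Distillation and inversion.** Li et al. (2025) find that per-sample attacks weaken on distilled generators, and Lian et al. (2026) attack diffusion models through inverted noise. A weighted integral of the denoising loss gives the negative log-likelihood (Kong et al., 2023). By change of variables, so does a squared latent norm plus a Jacobian term. Together these known facts suggest our area identities. They do not determine the student's curve or compare its height with the teacher's.

## 3. Mathematical Setup

Appendix A contains every proof.

### 3.1 Distributions and Losses

The noise is $Z\sim\mathcal N(0,I_d)$. Training points $x_1,\dots,x_n$ and a test point $x'$ are drawn independently from $p_1$. Write $\Sigma=\mathbb E[x'x'^\top]$, assumed finite, and $\hat\Sigma=\frac1n\sum_jx_jx_j^\top$. The loss of a velocity field $v$ at a query $x$ is

$$\ell(x,\lambda)=\mathbb E_Z\big\|v((1-\lambda)Z+\lambda x,\lambda)-(x-Z)\big\|^2 .$$

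The noise is fresh, as in the detection protocol of Sesmat et al. Averaging also over the data, set $L_{\rm train}=\mathbb E\,\ell(x_1,\lambda)$ and $L_{\rm test}=\mathbb E\,\ell(x',\lambda)$. The gap and the normalized gap are

$$\Delta=L_{\rm test}-L_{\rm train},\qquad N=\frac{\Delta}{L_{\rm test}+L_{\rm train}} .$$

Superscripts T and S denote teacher and student. For both, membership refers to the teacher's training set.

### 3.2 Teacher and Student

Let $\Psi$ be the time-one map of $\dot y=v^{\rm T}(y,\lambda)$. The **exact student** minimizes the reflow objective:

$$v^{\rm S}(y,\lambda)=\mathbb E_Z\big[\Psi(Z)-Z\mid(1-\lambda)Z+\lambda\Psi(Z)=y\big].$$

Wherever we evaluate it, $(1-\lambda)\,\mathrm{id}+\lambda\Psi$ is a homeomorphism, and we take the continuous version. In particular,

$$v^{\rm S}(x,1)=x-\Psi^{-1}(x),\qquad \ell^{\rm S}(x,1)=d+\|\Psi^{-1}(x)\|^2. \tag{1}$$

In Sections 4.1–4.3 the exact student is straight and its time-one map is again $\Psi$. Further rounds of exact reflow therefore change nothing.

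## 4. Theoretical Analysis

### 4.1 Linear Teachers: The Area Reappears at the Endpoint

The **linear teacher** is the field $A(\lambda)y$ minimizing $\frac1n\sum_j\ell(x_j,\lambda)$ at each $\lambda$. Its gap vanishes at both ends of the path.

**Theorem 4.1 (Arbitrary data).** *Suppose that $\hat\Sigma$ is almost surely invertible and $\mathbb E\operatorname{tr}\hat\Sigma^{-1}<\infty$. The linear teacher and its exact student satisfy:*

1. $\displaystyle\Delta^{\rm S}(1)=\int_0^1\frac{2\lambda}{1-\lambda}\,\Delta^{\rm T}(\lambda)\,d\lambda$;
2. $\displaystyle N^{\rm S}(1)\ge\frac{d-1}{4n-3d+3}$;
3. $N^{\rm S}(\lambda)\ge N^{\rm T}(\lambda)/4.3$ *for every* $\lambda\in[0,1]$.

The second statement follows from a leverage bound of Mourtada (2022). The third limits the attenuation at every point, whatever the data. In particular, exact reflow of a linear model can never give a ninefold drop.

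### 4.2 Gaussian Case: Reflow Raises the Peak

**Theorem 4.2 (The endpoint dominates the bell).** *Let $p_1=\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, and let $n\ge d+2$. For the linear teacher, its exact student and every $\lambda\in[0,1]$,*

$$N^{\rm T}(\lambda)\;<\;N^{\rm S}(1)=\frac{d+1}{4n-3d-3}.$$

The left side depends on the whole spectrum of $\Sigma$, while the right side depends only on $n$ and $d$. The inequality is asymptotically tight at the top of the bell for isotropic data, by Corollary 4.7 below.

### 4.3 Nonlinear Teachers: The Transfer Law

Keep $p_1=\mathcal N(0,\Sigma)$, fix $d$, and rotate so that $\Sigma=\operatorname{diag}(\sigma_i^2)$. Operations on vectors are coordinatewise, and $q^\alpha=\prod_iq_i^{\alpha_i}$ for a multi-index $\alpha$. Put

$$\phi=(1-\lambda)^2+\lambda^2\sigma^2,\quad \rho=\frac{\lambda\sigma}{\sqrt\phi},\quad q=\rho^2,\qquad \mu=1-\lambda+\lambda\sigma,\quad r=\frac{\lambda\sigma}{\mu}.$$

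Each coordinate of $q$ and $r$ increases from 0 to 1. The population velocity is $v^*(y,\lambda)=\dot\phi\,y/(2\phi)$.

Let $h_\alpha$ be the orthonormal Hermite polynomials. For a fixed $m$, collect the empirical statistics

$$\theta_\alpha=\frac1n\sum_jh_\alpha(x_j/\sigma),\qquad1\le|\alpha|\le m.$$

In this subsection, expectations are restricted to the event $\mathcal E_n=\{\|\theta\|\le n^{-1/3}\}$. Its complement has probability $O(n^{-A})$ for every $A$. We write $O_*$ for a function of $w$ bounded by $C(\|\theta\|^2+1/n)(1+\|w\|)^C$, with $C$ independent of $n$, $\theta$ and $\lambda$.

**Assumption 4.3 (Regular teacher).** Define $b$ by $(v^{\rm T}-v^*)(\sqrt\phi\,w,\lambda)=\sqrt\phi\,b(w,\lambda)$. On $\mathcal E_n$ and for large $n$, the field $b$ is determined measurably by $(n,\theta)$ and is continuous in $(w,\lambda)$. Its Lipschitz constant in $w$ tends to zero uniformly. Moreover, for fixed continuous functions $\kappa_\alpha:[0,1]\to[0,\infty)$,

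$$b_i(w,\lambda)=\sum_{\alpha:\,\alpha_i\ge1}\kappa_\alpha(\lambda)\,\theta_\alpha\,\dot\rho_i\,\rho^{\alpha-e_i}\,\partial_ih_\alpha(w)+O_*. \tag{2}$$

The number $\kappa_\alpha(\lambda)$ is the fraction of the fluctuation $\theta_\alpha$ that the teacher fits at $\lambda$. Ordinary regression has this form. By *least squares of order $K\ge2$ at scale $s$* we mean fitting

$$v(y)=\sum_{|\beta|<K}\gamma_\beta h_\beta(y/s)$$

at each $\lambda$, with an optional penalty $\sum_\beta\eta_{|\beta|}(\lambda)\|\gamma_\beta\|^2$. The $\eta_k\ge0$ are continuous, and $\eta_0=\eta_1=0$. Without a penalty the scale is irrelevant.

**Proposition 4.4 (Least squares is regular).** *Fit $\frac1n\sum_j\ell(x_j,\lambda)$ by least squares of order $K$ at scale $\sqrt\phi$. To prevent blow-up of the ODE, multiply the monomials of degree at least two by $\chi(y/n^{1/(4K)})$, where $\chi$ is a smooth, compactly supported cutoff equal to 1 on the unit ball. Then Assumption 4.3 holds with*

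$$\kappa_\alpha=\frac{\mathbf 1\{|\alpha|\le K\}}{1+\eta_{|\alpha|-1}}. \tag{3}$$

*It also holds for the linear teacher, with $\kappa_\alpha=\mathbf 1\{|\alpha|=2\}$.*

**Theorem 4.5 (Both curves).** *Under Assumption 4.3, let $c_{\alpha,i}=\int_0^1\kappa_\alpha\,\rho^{\alpha-e_i}\dot\rho_i\,d\lambda$ if $\alpha_i\ge1$, and $c_{\alpha,i}=0$ otherwise. For each $\lambda\in(0,1]$, as $n\to\infty$,*

$$n\Delta^{\rm T}\to\delta^{\rm T}:=\frac2{\lambda^2}\sum_\alpha\kappa_\alpha\,q^\alpha\sum_i\alpha_i(1-q_i),\qquad L^{\rm T}\to\frac1{\lambda^2}\sum_iq_i,$$

$$n\Delta^{\rm S}\to\delta^{\rm S}:=\frac2{\lambda^2}\sum_\alpha r^\alpha\sum_i\alpha_i\,c_{\alpha,i}\,r_i,\qquad L^{\rm S}\to\frac2{\lambda^2}\sum_ir_i^2.$$

*Here $L$ is either the training or the test loss.*

Write $\mathcal T=\lim nN^{\rm T}$ and $\mathcal S=\lim nN^{\rm S}$. Let $a_k=\frac1d\sum_{|\alpha|=k}\kappa_\alpha$, the effective number of fitted statistics of degree $k$ per dimension. We call the teacher **steady** if no $\kappa_\alpha$ depends on $\lambda$. Unpenalized least squares is steady.

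**Corollary 4.6 (Area).** *Let $\mathcal A=\int_0^1\frac{2\lambda}{1-\lambda}\delta^{\rm T}d\lambda$. Every regular teacher has $\delta^{\rm S}(1)\ge\mathcal A/2$, and every steady one has $\delta^{\rm S}(1)=\mathcal A$.*

**Corollary 4.7 (Transfer law).** *Let $\Sigma=\sigma^2I$, so that $q$ and $r$ are scalars. Then $\mathcal S$ is nondecreasing in $\lambda$ for every regular teacher. For a steady teacher,*

$$\mathcal T=\sum_ka_k\,k\,q^{k-1}(1-q),\qquad \mathcal S=\frac12\sum_ka_k\,r^{k-1}.$$

*Viewed as functions of $q$ and $r$ respectively, the two curves determine each other:*

$$\boxed{\ \mathcal S(r)=\frac1{2r}\int_0^r\frac{\mathcal T(q)}{1-q}\,dq\ } \tag{4}$$

*At $\lambda=1/(1+\sigma)$, where $q=r=\frac12$, a nonzero signal is attenuated by the factor*

$$\frac{\mathcal T}{\mathcal S}=\frac{\sum_kk\,a_k2^{-k}}{\sum_ka_k2^{-k}} .$$

No property of the architecture appears in (4). The last formula proves the conjectured attenuation at mid-path. The factor is 2 for a linear teacher and grows with the degree of the fitted statistics. The peak behaves differently.

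**Corollary 4.8 (Peak).** *Let $\Sigma\succ0$ be arbitrary, and let the teacher be steady with $\kappa_\alpha$ depending only on $|\alpha|$. Then $\mathcal S(1)=\frac12\sum_ka_k$, and*

$$\sup_\lambda\mathcal T\le\mathcal S(1)+\frac{a_1}2-\frac1{18}\sum_{k\ge3}a_k .$$

*In particular, exact reflow strictly raises the peak for unpenalized least squares of every order $K\ge3$ when $d\ge6$. For the linear teacher with $\sigma_i^2=2^{-i}$,*

$$\mathcal S(1)>\frac{d+1}8\,\sup_\lambda\mathcal T .$$

In the last example, different eigendirections leak at different values of $\lambda$, which keeps the teacher's curve low. The student exposes all of them at the same point.

**Proposition 4.9 (Fitted students).** *Under Assumption 4.3, replace the exact student by the least squares fit to the population reflow objective, of order $\tilde K$, at scale $\mu$, with penalty $\tilde\eta$. Theorem 4.5 remains true with the term $\alpha$ of $\delta^{\rm S}(\lambda)$ multiplied by*

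$$\frac{\mathbf 1\{|\alpha|\le\tilde K\}}{1+\tilde\eta_{|\alpha|-1}(\lambda)} .$$

Such a student falls below the exact student's curve by precisely the part of the teacher that it fails to learn.

### 4.4 Memorizing Teachers: A Leak of Order One

The endpoint also leaks when the teacher is far from the population optimum. The next result is deterministic.

**Proposition 4.10 (Smoothed memorization).** *Let $n\ge2$ training points have minimum distance $\delta>0$ and diameter $D$. Let the teacher be the optimal velocity for the mixture $\frac1n\sum_j\mathcal N(x_j,s^2I)$, with $s>0$. Then $\ell^{\rm T}(x,1)=d$ for every $x$, whereas*

$$\ell^{\rm S}(x_j,1)\le d+9\frac{D^2}{\delta^2}\log\frac{4nD}{\delta},\qquad \ell^{\rm S}(x,1)\ge d+\frac{\operatorname{dist}(x,\operatorname{conv}\{x_j\})^2}{s^2}.$$

*For standard Gaussian data with $s$ fixed, $d\to\infty$ and $\log n=o(d)$, the following holds with probability tending to one. Every member has student loss $(1+o(1))d$ at the endpoint, and a test point has loss at least $(1+s^{-2}-o(1))d$.*

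### 4.5 Why Reconstruction Error Misses the Endpoint

The detection protocol reconstructs a query as $x_\lambda+(1-\lambda)v(x_\lambda,\lambda)$. Its mean squared error is $(1-\lambda)^2\ell(x,\lambda)$. Normalization cancels the prefactor for $\lambda<1$, but at $\lambda=1$ every query has error zero.

Nothing is lost for the teachers above, whose limiting or exact endpoint gap is zero. For a student, the velocity loss must be evaluated directly. With standard Gaussian data, a grid ending at $\lambda=0.9$ sees only the fraction $0.9^{k-1}$ of the endpoint signal of degree $k$.

## 5. Implications for Membership Inference

Equation (1) suggests declaring $x$ a member when

$$B(x)=\|x-v^{\rm S}(x,1)\|^2$$

is small. This takes one forward pass and no noise draws.

**Proposition 5.1 (One-pass attack).** *In the setting of Theorem 4.2, $B/n$ has law $\mathrm{Beta}(\frac d2,\frac{n-d}2)$ for a member. For a non-member it has the law of a ratio $\chi^2_d/\chi^2_{n-d+1}$ of independent variables. If $d\to\infty$ and $d^{3/2}/n\to c\in[0,\infty)$, the AUC tends to $\mathbb P(\mathcal N(0,1)\le c/2)$.*

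These are the classical laws of the sample Mahalanobis distance, which the student computes for the attacker. Neither involves $\Sigma$, so the false-positive rate can be set exactly without reference models.

## 6. Discussion

**Limitations.** Theorem 4.2 concerns linear teachers without an intercept. Theorem 4.5 needs Gaussian data, fixed dimension and the diagonal response (2), which we have not established for neural networks. The peak comparison needs some restriction such as steadiness: functions $\kappa_\alpha$ supported on a short interval give a tall, narrow bell and a small endpoint signal. Reflow is also post-processing and cannot create information. Our results describe how much of that information the loss exposes.

The student measured by Sesmat et al. retains a low, broad bell, whereas our exact isotropic student has an increasing curve. Proposition 4.9 shows that underfitting near $\lambda=1$ can bend the curve down. We have not shown that this is what happened in their experiment.

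**Implications.** An audit of a reflowed model should include the velocity loss at $\lambda=1$. In the settings of Theorem 4.2 and Corollary 4.8, a defence confined to the teacher's peak would leave the student's endpoint exposed. The theory also predicts that training a student more thoroughly near the data end will increase its gap there.

## 7. Conclusion

We followed the membership signal through reflow. For linear teachers and steady regular teachers, the weighted area under the bell reappears as the student's endpoint gap. On isotropic Gaussian data the two limiting curves are related by (4). Attenuation at mid-path is real in that setting, but it can be accompanied by a higher peak elsewhere. For linear teachers on Gaussian data the peak rises at every sample size $n\ge d+2$.

## Impact Statement

These results caution against treating reflow as a privacy mechanism. The endpoint statistic could serve attackers as well as auditors.

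## A. Proofs

Symbols introduced in A.1, A.2 and A.8 are local to those proofs.

### A.1 Proof of Theorem 4.1: Arbitrary Data

Put $\hat\Phi=(1-\lambda)^2I+\lambda^2\hat\Sigma$ and $M=(1-\lambda)I+\lambda\hat\Sigma^{1/2}$. The normal equations give

$$A=(\lambda\hat\Sigma-(1-\lambda)I)\hat\Phi^{-1}=\tfrac12(\partial_\lambda\hat\Phi)\hat\Phi^{-1}.$$

All these matrices commute, so the teacher's flow is $\hat\Phi^{1/2}$. Hence $\Psi=\hat\Sigma^{1/2}$ and $v^{\rm S}(y,\lambda)=(\hat\Sigma^{1/2}-I)M^{-1}y$. At a query $x$, the residuals of teacher and student are

$$\hat\Phi^{-1}\big(\lambda\hat\Sigma Z-(1-\lambda)x\big)\qquad\text{and}\qquad M^{-1}(\hat\Sigma^{1/2}Z-x).$$

By exchangeability of the training points,

$$L^{\rm T}_{\rm train}=\mathbb E\operatorname{tr}(\hat\Sigma\hat\Phi^{-1}),\quad L^{\rm S}_{\rm train}=2\,\mathbb E\operatorname{tr}(\hat\Sigma M^{-2}),\quad \Delta=\mathbb E\operatorname{tr}\big[(\Sigma-\hat\Sigma)g(\hat\Sigma)\big], \tag{5}$$

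where

$$g^{\rm T}(s)=\frac{(1-\lambda)^2}{((1-\lambda)^2+\lambda^2s)^2},\qquad g^{\rm S}(s)=\frac1{(1-\lambda+\lambda\sqrt s)^2}.$$

Since $\mathbb E\hat\Sigma=\Sigma$, we may subtract $g(\Sigma)$ from $g(\hat\Sigma)$ in (5). Let $s_i$ and $l_j$ be the eigenvalues of $\Sigma$ and $\hat\Sigma$. Let $\pi_{ij}$ be the squared inner products of their orthonormal eigenvectors. Expanding as in the proof of Klein's trace inequality gives

$$\Delta=\mathbb E\sum_{i,j}\pi_{ij}(s_i-l_j)\big(g(l_j)-g(s_i)\big). \tag{6}$$

Every term is nonnegative because $g$ is nonincreasing.

**Part 1.** We have

$$\frac{2\lambda}{1-\lambda}g^{\rm T}(s)=\partial_\lambda\frac{\lambda^2}{(1-\lambda)^2+\lambda^2s}.$$

Its integral is $1/s$, which is $g^{\rm S}(s)$ at $\lambda=1$. Apply Tonelli's theorem to (6).

**Part 2.** We recall Mourtada's argument. Let $Y=x'^\top(n\hat\Sigma)^{-1}x'$. By the Sherman–Morrison formula, $Y/(1+Y)$ is the leverage of $x'$ among $n+1$ exchangeable points, so its mean is $d/(n+1)$. Jensen's inequality gives $\mathbb EY\ge d/(n+1-d)$. Substitute this into $L^{\rm S}_{\rm train}(1)=2d$ and $L^{\rm S}_{\rm test}(1)=d+n\,\mathbb EY$.

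**Part 3.** At $\lambda\in\{0,1\}$ we have $\Delta^{\rm T}=0\le\Delta^{\rm S}$. Otherwise put $u=\lambda\sqrt s/(1-\lambda)$. Up to a common factor, $g^{\rm T}=(1+u^2)^{-2}$ and $g^{\rm S}=(1+u)^{-2}$. The ratio of their derivatives is

$$2u\Big(\frac{1+u}{1+u^2}\Big)^3 .$$

It is largest at the unique positive root of $2u^3+5u^2-4u-1$, which lies in $(0.79,0.8)$. The fraction is decreasing there, so the ratio is at most $1.6\,(1.79/1.6241)^3<2.15$.

By (6), $\Delta^{\rm T}\le2.15\,\Delta^{\rm S}$. Also $M^2\succeq\hat\Phi$, so $L^{\rm S}_{\rm train}\le2L^{\rm T}_{\rm train}$. Finally, $N=f(\Delta/L_{\rm train})$ with $f(y)=y/(2+y)$. This function is increasing and satisfies $f(y/4.3)\ge f(y)/4.3$. ∎

### A.2 Proof of Theorem 4.2: The Endpoint Dominates the Bell

#### A.2.1 Reduction

Let $\nu=n-d-1\ge1$ and $c=(d+1)/(2\nu)$. The inverse Wishart mean is $\mathbb E\hat\Sigma^{-1}=n\Sigma^{-1}/\nu$ (Muirhead, 1982). By (5), $\Delta^{\rm S}(1)/L^{\rm S}_{\rm train}(1)=c$, which gives the stated value of $N^{\rm S}(1)$.

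It remains to prove $\Delta^{\rm T}<cL^{\rm T}_{\rm train}$ for $0<\lambda<1$. Multiply the data by $\lambda/(1-\lambda)$, keeping the names $\Sigma$ and $\hat\Sigma$. Define

$$R=(I+\hat\Sigma)^{-1},\qquad H=\operatorname{tr}(\hat\Sigma R),\qquad H_2=\operatorname{tr}(\hat\Sigma R^2).$$

By (5), the claim becomes

$$\mathbb E\operatorname{tr}(\Sigma R^2)<\mathbb E[H_2+cH]. \tag{7}$$

Put $D=d-H$, $P=n-H$ and $w=HD/d$. Then $P=\nu+1+D\ge D+2$. The eigenvalues $t_i$ of $\hat\Sigma R$ lie in $(0,1)$, and concavity gives $H_2=\sum_it_i(1-t_i)\le w$.

#### A.2.2 Integration by Parts

We use Gaussian integration by parts in the manner of Stein and Haff (Haff, 1979), with the test matrix

$$F=aR^2+bR,\qquad a=\frac nP,\qquad b=c-\frac wP .$$

This choice gives

$$\operatorname{tr}(\hat\Sigma F)=H_2+cH+\frac HP(H_2-w)\le H_2+cH. \tag{8}$$

Both $a$ and $b$ are smooth functions of $H\in[0,d]$, with

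$$a'>0,\qquad b'=\frac{H-D}{dP}-\frac w{P^2}.$$

Apply $\mathbb E[x^\top f(x)]=\mathbb E\operatorname{tr}(\Sigma\nabla f)$ to $x_j\mapsto Fx_j$, whose derivative has polynomial growth. Averaging over $j$ gives $\mathbb E\operatorname{tr}(\hat\Sigma F)=\mathbb E\operatorname{tr}(\Sigma J)$, where $J$ is the average Jacobian.

Differentiating with respect to $x_j$ in direction $e$ gives

$$\partial\hat\Sigma=\frac{ex_j^\top+x_je^\top}n,\qquad \partial R=-R\,(\partial\hat\Sigma)\,R,\qquad \partial H=\frac2n\,x_j^\top R^2e .$$

Therefore

$$nJ=a\big(PR^2-H_2R-2\hat\Sigma R^3\big)+b\big(PR-\hat\Sigma R^2\big)+2\big(a'R^2+b'R\big)\hat\Sigma R^2 .$$

By (8), inequality (7) follows once we show $J\succ R^2$.

#### A.2.3 A Scalar Inequality

Take an eigenvector of $\hat\Sigma R$ with eigenvalue $t$. On it, $R$ has eigenvalue $\bar t=1-t$. Since $aP=n$, the corresponding eigenvalue of $n(J-R^2)$ is $\bar t\,Q$, where

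$$Q=b(P-t)-a(H_2+2t\bar t)+2t\bar t\,(a'\bar t+b').$$

Let $y=(H-D)/d$. Use $H_2\le w$, and discard the nonnegative terms $2t\bar t^{\,2}a'P$ and $wt(1-2\bar t/P)$. This gives

$$PQ\ge cP(P-t)-(P+n)w-2nt\bar t+2t\bar t\,y .$$

Since $P-t=\nu+D+\bar t$ and $P>\nu$, the first term exceeds $\frac{d+1}2(P+D+\bar t)$. Substituting $n=P+H$,

$$PQ>P\Big[\frac{d+1}2-2w-2t\bar t\Big]+\frac{d+1}2(D+\bar t)-Hw-2Ht\bar t+2t\bar t\,y .$$

Now $H=d(1+y)/2$, $D=d(1-y)/2$ and $w=d(1-y^2)/4$. The bracket is at least $dy^2/2$, and $P\ge D+2$. We also have

$$\frac{Ddy^2}2+\frac{Dd}2-Hw=\frac{Dd(1-y)^2}4\ge0$$

and

$$\frac{d+1}2\bar t-2Ht\bar t\ge H\bar t\Big(\frac12-2t\Big)\ge-\frac{9H}{32}.$$

Consequently,

$$PQ>dy^2+\frac D2-\frac{9H}{32}+2t\bar t\,y .$$

If $y\le0$, the right side is at least $(D-H+y)/2=(1-d)y/2\ge0$. If $y>0$, it is at least $d(y^2-\frac{25}{64}y+\frac7{64})$, which is positive because the discriminant is negative. Thus $Q>0$ in both cases. ∎

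### A.3 Tools for the Nonlinear Case

**Coordinates.** Write a query as $x=\sigma U$. Put

$$\bar\rho=\sqrt{1-q},\qquad \omega=\frac\sigma{\sqrt\phi},\qquad W=\rho U+\bar\rho Z,\qquad \varepsilon=\bar\rho U-\rho Z .$$

Direct substitution gives

$$(1-\lambda)Z+\lambda x=\sqrt\phi\,W,\qquad x-Z-v^*(\sqrt\phi\,W,\lambda)=\omega\varepsilon,\qquad \sqrt\phi\,\dot\rho=\omega\bar\rho . \tag{9}$$

For $s,t\in\mathbb R^d$,

$$\mathbb E_Z\,e^{s\cdot W+t\cdot\varepsilon-(\|s\|^2+\|t\|^2)/2}=e^{(\rho s+\bar\rho t)\cdot U-\|\rho s+\bar\rho t\|^2/2}.$$

Compare the coefficients of $s^\beta$ and of $s^\beta t_i$ to obtain

$$\mathbb E_Zh_\beta(W)=\rho^\beta h_\beta(U),\qquad \mathbb E_Z[h_\beta(W)\varepsilon_i]=\bar\rho_i\,\rho^\beta\sqrt{\beta_i+1}\;h_{\beta+e_i}(U). \tag{10}$$

We also use $\partial_ih_\alpha=\sqrt{\alpha_i}\,h_{\alpha-e_i}$.

The next lemma is a version of the optimism calculation behind the Akaike and Takeuchi criteria. It requires no smoothness of the remainder.

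**Lemma A.1 (First-order gap).** *Suppose that on $\mathcal E_n$ the loss is a measurable function of $(n,\theta,U)$ of the form*

$$\ell=\ell_0(U)-2\sum_\alpha\theta_\alpha P_\alpha(U)+O_*,$$

*where $\ell_0$ and $P_\alpha$ are fixed polynomials. Then both losses tend to $\mathbb E\ell_0$, and $n\Delta\to2\sum_\alpha\mathbb E[h_\alpha P_\alpha]$, with expectations under $\mathcal N(0,I)$.*

*Proof.* All moments of $\sqrt n\,\theta$ are bounded in $n$, so $\mathbb P(\mathcal E_n^c)=O(n^{-A})$ for every $A$. We may therefore remove the restriction to $\mathcal E_n$ in the polynomial terms. The mean of $\theta_\alpha P_\alpha(U)$ is $\mathbb E[h_\alpha P_\alpha]/n$ at $U_1=x_1/\sigma$, and zero at $U'=x'/\sigma$.

The remainder, multiplied by $n\mathbf 1_{\mathcal E_n}$, is bounded in $L^2$ under the laws of both $(\theta,U_1)$ and $(\theta,U')$. By Cauchy–Schwarz, it suffices to show that the total variation distance between these laws tends to zero.

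We use Prokhorov's theorem (see Bally and Caramellino, 2016). Normalized sums of i.i.d. centred vectors with identity covariance converge to the standard Gaussian in total variation, provided some partial sum has a nonzero absolutely continuous component.

Let $h=(h_\alpha)$ take values in $\mathbb R^p$. The vectors $\partial_ih(u)$, over all $i$ and $u$, span $\mathbb R^p$, because no nontrivial combination of the $h_\alpha$ is constant. Hence the polynomial map $(u_1,\dots,u_p)\mapsto\sum_jh(u_j)$ has surjective differential at some point, and so almost everywhere. The $p$-th partial sum is therefore absolutely continuous.

Write $\sqrt n\,\theta=\zeta_n+h(U_1)/\sqrt n$. The vector $\zeta_n$ is independent of $(U_1,U')$ and converges in total variation to $\mathcal N(0,I_p)$. Conditionally on $(U_1,U')$, the shift tends to zero. By dominated convergence, both $(\sqrt n\,\theta,U_1)$ and $(\sqrt n\,\theta,U')$ converge in total variation to $\mathcal N(0,I_p)\otimes\mathcal N(0,I_d)$. ∎

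### A.4 Proof of Proposition 4.4: Least Squares Is Regular

Take $m=2K$. The field $v^*$ is linear and unpenalized, so we may solve for the coefficients $\gamma_\beta$ of $v-v^*$. By (9), the features are $h_\beta(W)$ and the target is $\omega\varepsilon$.

The Hermite expansion of $h_\beta h_{\beta'}$ has constant term $\mathbf 1\{\beta=\beta'\}$. By (10), the Gram matrix is a function of $\theta$ equal to $I+O(\|\theta\|)$, uniformly in $\lambda$. The second identity in (10) gives the right side of the normal equations. On $\mathcal E_n$ and for large $n$, their solution is continuous in $\lambda$ and satisfies

$$\gamma_{\beta,i}=\frac{\omega_i\bar\rho_i\,\rho^\beta\sqrt{\beta_i+1}}{1+\eta_{|\beta|}}\,\theta_{\beta+e_i}+O(\|\theta\|^2).$$

With $\alpha=\beta+e_i$ and the last identity in (9), this is (2) with the weights (3).

The cutoff changes the field by $O_*$, because $|1-\chi(y/n^{1/(4K)})|\le C\|y\|^{4K}/n$. After the cutoff, the Lipschitz constant of $b$ is $O(\|\theta\|\,n^{1/4})=o(1)$. For the linear teacher, keep only the features with $|\beta|=1$. ∎

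### A.5 Proof of Theorem 4.5: Both Curves

#### A.5.1 The Teacher

By (9), $\ell^{\rm T}=\mathbb E_Z\|\omega\varepsilon-\sqrt\phi\,b(W,\lambda)\|^2$. The term quadratic in $b$ is $O_*$. By (2) and (10), Lemma A.1 applies with

$$\mathbb E\ell_0=\sum_i\omega_i^2,\qquad P_\alpha=\kappa_\alpha\sum_i\alpha_i\,\omega_i^2(1-q_i)\,q^{\alpha-e_i}\,h_\alpha .$$

Substitute $\omega_i^2=q_i/\lambda^2$.

#### A.5.2 The Flow Map

In the variable $w=y/\sqrt\phi$, the teacher's ODE is $\dot w=b(w,\lambda)$ with $w(0)=z$. Thus $\Psi(z)=\sigma(z+\xi(z))$, where $\xi(z)=w(1)-z$.

Let $\epsilon=\|\theta\|+n^{-1/2}$. For large $n$, Grönwall's inequality gives

$$\operatorname{Lip}\xi\le\tfrac12,\qquad \|w(\lambda)-z\|\le C\epsilon(1+\|z\|)^C .$$

The main term of (2) is a polynomial with coefficients $O(\epsilon)$. Replacing $w(\lambda)$ by $z$ in it therefore costs $O_*$. Integrating over $\lambda$,

$$\xi_i(z)=\sum_\alpha\theta_\alpha\,c_{\alpha,i}\,\partial_ih_\alpha(z)+O_* . \tag{11}$$

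#### A.5.3 The Student

The reflow interpolant is $(1-\lambda)z+\lambda\Psi(z)=\mu\,(z+r\xi(z))$. Since $0\le r_i\le1$ and $\operatorname{Lip}\xi\le\frac12$, it is a homeomorphism in $z$. Put $\tau=\sigma/\mu$. The identity $\sigma-(\sigma-1)r=\tau$ gives

$$v^{\rm S}(\mu Y,\lambda)=(\sigma-1)Y+\tau\,\xi(z),\qquad\text{where } z+r\xi(z)=Y. \tag{12}$$

Here $\|z-Y\|\le2\|\xi(Y)\|$. Hence $\xi(z)$ equals the main term of (11) evaluated at $Y$, up to $O_*$.

A query $x=\sigma U$ is presented to the student at $Y=rU+(1-r)Z$. Since $x-Z-(\sigma-1)Y=\tau(U-Z)$,

$$\ell^{\rm S}=\mathbb E_Z\|\tau(U-Z-\xi(z))\|^2 .$$

Lemma A.1 applies with

$$\mathbb E\ell_0=2\sum_i\tau_i^2,\qquad P_\alpha(U)=\sum_i\tau_i^2\,c_{\alpha,i}\,\mathbb E_Z\big[\partial_ih_\alpha(Y)(U_i-Z_i)\big].$$

The last expectation is a polynomial in $U$ of degree at most $|\alpha|$. Its part of degree $|\alpha|$ is $\alpha_ir^{\alpha-e_i}U^\alpha/\sqrt{\alpha!}$. Because $h_\alpha$ is orthogonal to all polynomials of lower degree,

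$$\mathbb E[h_\alpha P_\alpha]=\sum_i\alpha_i\,c_{\alpha,i}\,\tau_i^2\,r^{\alpha-e_i}.$$

Substitute $\tau_i=r_i/\lambda$. ∎

### A.6 Proofs of Corollaries 4.6–4.8

The product rule gives

$$\sum_i\alpha_ic_{\alpha,i}=\int_0^1\kappa_\alpha\,d(\rho^\alpha), \tag{13}$$

which equals $\kappa_\alpha$ for a steady teacher.

**Area.** By (13), $\delta^{\rm S}(1)=2\sum_\alpha\int\kappa_\alpha\,d(\rho^\alpha)$. Since $\dot q_i=2q_i(1-q_i)/(\lambda(1-\lambda))$, we also have $\mathcal A=2\sum_\alpha\int\kappa_\alpha\,d(q^\alpha)$. Both integrating measures have mass one, and $d(q^\alpha)=2\rho^\alpha\,d(\rho^\alpha)\le2\,d(\rho^\alpha)$. ∎

**Transfer law.** In the isotropic case, Theorem 4.5 and (13) give

$$\mathcal T=\sum_ka_k(\lambda)\,k\,q^{k-1}(1-q),\qquad \mathcal S=\frac12\sum_kr^{k-1}\int_0^1a_k\,d(\rho^k).$$

The coefficients of $\mathcal S$ are nonnegative, which proves monotonicity. For constant $a_k$, integrate term by term to obtain (4), and evaluate at $q=r=\frac12$ to obtain the attenuation factor. ∎

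For the linear teacher $a_2=(d+1)/2$, so $\max\mathcal T=\mathcal S(1)=(d+1)/4$. At a fixed interior $\lambda$ its loss is at most $C(1+\|x\|^2)$, so the restriction to $\mathcal E_n$ does not affect its limit. This proves the tightness asserted after Theorem 4.2.

**Peak.** The value of $\mathcal S(1)$ follows from (13). For $|\alpha|=k$, let $m_\alpha=\sum_i\alpha_iq_i/k$. The AM–GM inequality gives

$$q^\alpha\sum_i\alpha_i(1-q_i)\le k\,m_\alpha^k(1-m_\alpha)\le\Big(1-\frac1k\Big)^{k-1}m_\alpha,$$

with the convention $0^0=1$. By symmetry, the average of $m_\alpha$ over $|\alpha|=k$ is $\frac1d\sum_iq_i$. Hence

$$\mathcal T\le\sum_ka_k\Big(1-\frac1k\Big)^{k-1}.$$

The coefficient is $1$ for $k=1$, is $\frac12$ for $k=2$, and is at most $\frac49$ for $k\ge3$. This proves the inequality. For unpenalized least squares with $K\ge3$, we have $a_1=1$ and $a_3=(d+1)(d+2)/6$, which exceeds 9 when $d\ge6$.

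For the linear teacher, Theorem 4.5 gives

$$\mathcal T=\sum_iq_i(1-q_i)+\frac{\sum_iq_i^2(1-q_i)}{\sum_iq_i},\qquad \mathcal S(1)=\frac{d+1}4 .$$

The fraction is at most $\frac14$. If $\sigma_i^2=2^{-i}$, the first sum samples the logistic density on a grid of spacing $\ln2$. That density is unimodal, with integral 1 and maximum $\frac14$. Therefore $\mathcal T\le1/\ln2+\frac12<2$. ∎

### A.7 Proof of Proposition 4.9: Fitted Students

By (12), the student regresses $(\sigma-1)Y+\tau\xi(Z)$ on the features $h_\beta(Y)$, where now $Y=Z+r\xi(Z)$. The linear term is unpenalized and can be subtracted.

By (11), the Gram matrix is $I+O(\epsilon)$, and

$$\mathbb E_Z[h_\beta(Y)\xi_i(Z)]=\sqrt{\beta_i+1}\;\theta_{\beta+e_i}\,c_{\beta+e_i,i}+O(\epsilon^2),$$

where the main term is zero if $|\beta|\ge m$. The fitted field is therefore $(\sigma-1)Y$ plus $\tau$ times the main term of (11) at $Y$, with each term $\alpha$ multiplied by the stated factor, up to $O_*$. The remainder of A.5.3 is unchanged. ∎

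### A.8 Proof of Proposition 4.10: Smoothed Memorization

Put $\phi=(1-\lambda)^2+\lambda^2s^2$, $w=y/\sqrt\phi$ and $a=\lambda/\sqrt\phi$. The parameter $a$ increases from $0$ to $1/s$. Conditioning on the mixture component gives

$$v^{\rm T}=\bar x+\frac{\dot\phi}{2\phi}(y-\lambda\bar x),\qquad \bar x=\sum_k\pi_kx_k,\qquad \pi_k\propto e^{-\|w-ax_k\|^2/2}.$$

This field is globally Lipschitz in $y$. At $\lambda=1$ it equals $y$, so $\ell^{\rm T}(x,1)=d$.

The ODE becomes $dw/da=\bar x$. Hence $\Psi(z)-sz=s\int_0^{1/s}\bar x\,da$ lies in the convex hull of the training set. Together with (1), this proves the lower bound.

For the trajectory ending at $x_j$, put $e(a)=w(a)-ax_j$. Then $e(1/s)=0$, $e(0)=\Psi^{-1}(x_j)$ and $\|e'\|\le D\sum_{k\ne j}\pi_k\le D$. Let

$$a_0=\frac2\delta\sqrt{\log(4nD/\delta)},$$

so that $a_0\delta>2$. If $a\ge a_0$ and $\|e\|\le\frac12$, then for $k\ne j$,

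$$\pi_k\le\exp\Big(a\langle e,x_k-x_j\rangle-\frac{a^2}2\|x_k-x_j\|^2\Big)\le e^{-a^2\delta^2/4}.$$

Integrate backwards from $1/s$. As long as these two conditions hold,

$$\|e(a)\|\le nD\int_{a_0}^\infty e^{-t^2\delta^2/4}\,dt\le\frac1{2a_0\delta}<\frac14 .$$

By continuity, the bound holds down to $a=\min(a_0,1/s)$. Thus $\|e(0)\|\le\frac14+a_0D\le\frac32a_0D$, which proves the upper bound.

For standard Gaussian data with $\log n=o(d)$, Gaussian concentration and a union bound give two facts with probability tending to one. First, $D/\delta=1+o(1)$. Second,

$$\operatorname{dist}(x',\operatorname{conv}\{x_j\})\ge\|x'\|-\max_j\frac{\langle x_j,x'\rangle}{\|x'\|}=(1-o(1))\sqrt d .$$

Substituting these into the two bounds completes the proof. ∎

### A.9 Proof of Proposition 5.1: One-Pass Attack

By A.1, $B(x)=x^\top\hat\Sigma^{-1}x$. For a member, $B/n$ is a diagonal entry of a uniformly random projection of rank $d$ in $\mathbb R^n$. It therefore has the law of $\chi^2_d/(\chi^2_d+\chi^2_{n-d})$, which is the stated Beta law. For a non-member, the stated ratio is Hotelling's law (Muirhead, 1982, Section 3.2).

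In the given limit, $d/n\to0$. The two denominators are $n+O_P(\sqrt n)$ and $n-d+O_P(\sqrt n)$. Consequently $(B-d)/\sqrt{2d}$ converges in law to $\mathcal N(0,1)$ for a member and to $\mathcal N(c/\sqrt2,1)$ for a non-member. The AUC is the probability that an independent draw from the member law is the smaller of the two, and this tends to $\mathbb P(\mathcal N(0,1)\le c/2)$. ∎
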